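# On the error bound and the number of global maximizers for the sum of the Rayleigh quotient and the generalized Rayleigh quotient

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f(\mathbf x)=\frac{\mathbf x^\top B\mathbf x}{\mathbf x^\top W\mathbf x}+\mathbf x^\top D\mathbf x$ be maximized on the unit sphere of $\mathbb R^n$, where $n\ge2$, the matrices are symmetric and $W$ is positive definite. Near a maximizer, the error in the value is at most of the order of the squared error in the vector. We determine how badly the converse can fail. For every instance, the error in the value is at least an instance-dependent positive constant times the distance to the solution set raised to the power $2n^2+6$. On the other hand, some instances need the power $2\lfloor n^2/2\rfloor$, although their maximizer is unique up to sign and belongs to a simple eigenvalue of the associated nonlinear eigenvalue problem. Likewise, a finite solution set has at most $n^2$ antipodal pairs, and $\lfloor n^2/2\rfloor$ pairs can occur. In the special case $D=\mu W$ $(\mu>0)$, the worst exponent is exactly $2n$ and the largest finite number of pairs is exactly $n$; this corrects a description of the solution set given by L.-H. Zhang. As a consequence of the general bounds, the worst-case Hölder exponent of the global maximizers under perturbation of the data is of order $n^{-2}$.

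**Keywords** Rayleigh quotient · generalized Rayleigh quotient · error bound · Łojasiewicz exponent · determinantal representation

**Mathematics Subject Classification (2020)** 90C26 · 90C31 · 15A22 · 14P05

## 1 Introduction

Let $n\ge 2$, and let $B,W,D\in\mathbb R^{n\times n}$ be symmetric with $W$ positive definite. We consider the problem

$$f^*:=\max_{\mathbf x\in\mathscr M}f(\mathbf x),\qquad f(\mathbf x):=\frac{\mathbf x^\top B\mathbf x}{\mathbf x^\top W\mathbf x}+\mathbf x^\top D\mathbf x, \tag{1.1}$$

where $\mathscr M$ is the unit sphere. It was studied by Zhang [24] in connection with sparse Fisher discriminant analysis. Write $\phi_C(\mathbf x):=\mathbf x^\top C\mathbf x$, let $\mathscr S^*$ be the set of global maximizers, and put $\rho(\mathbf x):=\operatorname{dist}(\mathbf x,\mathscr S^*)$.

Zhang proved that every $\mathbf x^*\in\mathscr S^*$ is an eigenvector for the largest eigenvalue of $E(\mathbf x^*)$, where

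$$E(\mathbf x):=B-\frac{\phi_B(\mathbf x)}{\phi_W(\mathbf x)}W+\phi_W(\mathbf x)D$$

[24, Theorem 3.5]. With stopping criteria in view, he also showed that $f^*-f(\mathbf x)=O(\rho(\mathbf x)^2)$ [24, Theorem 4.1]. Both are familiar properties of a single Rayleigh quotient.

A single quotient has two further properties. Its maximizers are the unit vectors of one eigenspace, and it satisfies the *error bound*

$$f^*-f(\mathbf x)\ \ge\ c\,\rho(\mathbf x)^p\qquad\text{for some }c>0\text{ and all }\mathbf x\in\mathscr M \tag{1.2}$$

with $p=2$. It is (1.2) that turns an accurate value into an accurate vector. For the sum, both properties fail already in the plane.

*Example 1.1* For $B=-\operatorname{diag}\{1,4\}$ and $W=D=\operatorname{diag}\{1,2\}$, we have $f(\mathbf x)=-x_1^2x_2^2/(x_1^2+2x_2^2)$ on $\mathscr M$. Thus $\mathscr S^*=\{\pm\mathbf e_1,\pm\mathbf e_2\}$. For

$$B=-\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad W=D=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},$$

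we have $f(\mathbf x)=-x_2^4/(1+x_1x_2)$ on $\mathscr M$, and (1.2) requires $p\ge4$.

Our purpose is to measure this failure in dimension $n$. The results are summarized below. The constant $c$ in (1.2) is always allowed to depend on the instance.

| | $D=\mu W$, $\mu>0$ | arbitrary symmetric $D$ |
|---|---|---|
| Best $p$ in (1.2) valid for all instances | exactly $2n$ | between $2\lfloor n^2/2\rfloor$ and $2n^2+6$ |
| Most pairs $\pm\mathbf x^*$ in a finite $\mathscr S^*$ | exactly $n$ | between $\lfloor n^2/2\rfloor$ and $n^2$ |

The main contribution is the pair of quadratic lower bounds. In the instances that give them, the largest eigenvalue of $E(\mathbf x^*)$ is simple at every global maximizer, and the condition number of $W$ can be arbitrarily close to one. Hence neither assumption improves the order of these bounds.

Later work on (1.1) has concentrated on algorithms: self-consistent-field iterations [25,17], global methods based on parametric semidefinite or eigenvalue problems [20,23], and homotopy methods [9]. Sharp error bounds are known for quadratic objectives. Jiang and Li [13] obtained $p=4$ for the trust-region subproblem in every dimension, and a dimension-free gradient inequality for piecewise linear-quadratic functions on the sphere is given in [6].

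For (1.1), the error bounds we are aware of come from general results on polynomials. The optimality gap is comparable to a quartic form, to which [15] applies with the exponent $4\cdot9^{n-1}$. For arbitrary quartic polynomials, exponential growth cannot be avoided [14]. Problems involving a fixed number of quadratic forms are known to be tamer in other respects [2], but we know of no earlier determination of the order of either quantity in the table.

The paper is organized as follows. Section 2 attaches a two-parameter matrix to (1.1). Section 3 settles the case $D=\mu W$ and proves the general upper bounds. Section 4 proves the lower bounds, by first constructing a determinant and then finding matrices that have it. Section 5 treats residuals and perturbations of the data, and section 6 contains final remarks.

**Notation.** The symbols $\mathbb S_n$ and $\mathbb S_n^{++}$ denote the real symmetric and the symmetric positive definite matrices of order $n$. The norm $\|\cdot\|$ is the 2-norm, and $g(\mathbf x)$ is the Riemannian gradient of $f$ on $\mathscr M$. We write $a\lesssim b$ if $a\le Cb$ with a constant that may depend on the instance and on a fixed base point, and $a\asymp b$ if $a\lesssim b\lesssim a$. A polynomial in $(s,t)$ has *bidegree at most* $(a,b)$ if its degrees in $s$ and $t$ are at most $a$ and $b$.

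## 2 A two-parameter matrix

Put $A:=f^*W-B$, and define

$$h(\mathbf x):=\phi_A(\mathbf x)-\phi_W(\mathbf x)\phi_D(\mathbf x),\qquad N(s,t):=stI_n-sW-tD+A. \tag{2.1}$$

On $\mathscr M$ we have $h=\phi_W\cdot(f^*-f)$. Hence $h\ge0$, $h\asymp f^*-f$, and $\mathscr S^*$ is the zero set of $h$. Direct calculation gives, for $\mathbf x\in\mathscr M$,

$$\mathbf x^\top N(s,t)\mathbf x=h(\mathbf x)+(s-\phi_D(\mathbf x))(t-\phi_W(\mathbf x)), \tag{2.2}$$

$$\operatorname{grad}h(\mathbf x)=2\big[N(\phi_D(\mathbf x),\phi_W(\mathbf x))-h(\mathbf x)I_n\big]\mathbf x. \tag{2.3}$$

These two identities hold for any $A,W,D\in\mathbb S_n$. The first is a version of [24, Lemma 3.1] in which $s$ and $t$ are free. Indeed, for $\mathbf x^*\in\mathscr S^*$,

$$N(\phi_D(\mathbf x^*),\phi_W(\mathbf x^*))=\phi_D(\mathbf x^*)\phi_W(\mathbf x^*)I_n-E(\mathbf x^*). \tag{2.4}$$

We shall use three classical results.

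- *Rellich's theorem* [22,1]. A real symmetric matrix depending analytically on one real parameter locally has analytic eigenvalues and an analytic orthonormal eigenbasis. Similarly, if a monic polynomial has coefficients analytic in one real parameter and has only real roots, then the roots can locally be chosen analytic.
- *Duffin's theorem* [8]; see also [19, §31]. Let $K(v)=v^2I_n+vK_1+K_0$ with $K_0,K_1\in\mathbb S_n$. Suppose that $\mathbf x^\top K(v)\mathbf x$ has two distinct real roots for each $\mathbf x\in\mathscr M$. Then the $2n$ roots of $\det K$ are real and the two middle ones are distinct. Moreover, $K(v)$ is negative definite exactly when $v$ lies strictly between these two.
- *Bézout's theorem on $\mathbb P^1\times\mathbb P^1$.* Coprime polynomials of bidegrees at most $(a,b)$ and $(a',b')$ have at most $ab'+a'b$ common zeros in $\mathbb C^2$, counted with intersection multiplicity.

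It is convenient to rotate the parameters. Let $U:=(D+W)/2$, $V:=(D-W)/2$ and

$$L(u,v):=N(u+v,u-v)=(u^2-v^2)I_n-2uU+2vV+A.$$

Then (2.2) reads

$$\mathbf x^\top L(u,v)\mathbf x=h(\mathbf x)+(u-\phi_U(\mathbf x))^2-(v-\phi_V(\mathbf x))^2. \tag{2.5}$$

We write $P:=\det N=\det L$. Bidegrees always refer to $(s,t)$, so $P$ has bidegree at most $(n,n)$. As a polynomial in $v$, it has degree $2n$ and constant leading coefficient. Finally, define the cone

$$\mathscr C(u,v):=\{\mathbf z\in\mathbb R^n\mid L(u,v)\mathbf z=\mathbf 0,\ \ \mathbf z^\top(V-vI_n)\mathbf z=0\}.$$

**Lemma 2.1** *Let $B,D\in\mathbb S_n$ and $W\in\mathbb S_n^{++}$.*

*(i) For real $u$, all roots of $P$ in $v$ are real. If $\alpha(u)\le\beta(u)$ are the $n$th and $(n+1)$st roots, then $L(u,v)\succeq0$ if and only if $\alpha(u)\le v\le\beta(u)$.*

*(ii) For real $u,v$, every unit vector of $\mathscr C(u,v)$ lies in $\mathscr S^*$. Consequently, $\rho(\mathbf x)\le2\operatorname{dist}(\mathbf x,\mathscr C(u,v))$ for $\mathbf x\in\mathscr M$.*

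*(iii) There is an $\mathbf x\in\mathscr S^*$ with $\phi_U(\mathbf x)=u$ if and only if $\alpha(u)=\beta(u)$. In that case these maximizers are the unit vectors of $\mathscr C(u,\alpha(u))$.*

*Proof* By (2.5), Duffin's theorem applies to $v\mapsto-L(u,v)-\varepsilon I_n$ for every $\varepsilon>0$. Letting $\varepsilon\to0$ gives (i).

If $\mathbf z\in\mathscr C(u,v)$ is a unit vector, then (2.5) gives $h(\mathbf z)+(u-\phi_U(\mathbf z))^2=0$. Thus $\mathbf z\in\mathscr S^*$ and $\phi_U(\mathbf z)=u$. The distance estimate follows from $\|\mathbf x-\mathbf z/\|\mathbf z\|\|\le2\|\mathbf x-\mathbf z\|$ for $\mathbf z\ne\mathbf 0$, and from $\rho\le2$ for $\mathbf z=\mathbf 0$. This proves (ii).

Let $\mathbf x\in\mathscr S^*$ and $u=\phi_U(\mathbf x)$. For every $v\in[\alpha(u),\beta(u)]$, we have

$$0\le\mathbf x^\top L(u,v)\mathbf x=-(v-\phi_V(\mathbf x))^2.$$

Hence $\alpha(u)=\beta(u)=\phi_V(\mathbf x)$ and $\mathbf x\in\mathscr C(u,\alpha(u))$.

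Conversely, let $\alpha(u)=\beta(u)=v$. If $\mathscr C(u,v)=\{\mathbf 0\}$, then $V-vI_n$ is definite on $\operatorname{Ker}L(u,v)$. Since $\partial_vL=2(V-vI_n)$, a small change of $v$ makes $L$ positive definite, contrary to (i). So $\mathscr C(u,v)$ contains a unit vector, and (iii) follows. ∎

By a *branch* we mean an analytic function $v(u)$ along which $P$ vanishes. By Rellich's theorem, on a short interval on either side of any $u_0$, each of $\alpha$ and $\beta$ coincides with a branch that is analytic at $u_0$.

## 3 Characterization of the solution set

### 3.1 The case $D=\mu W$

In this case one parameter suffices, and the answers are exact.

**Theorem 3.1** *Let $B\in\mathbb S_n$, $W\in\mathbb S_n^{++}$ and $D=\mu W$ with $\mu>0$.*

*(i) The set $\mathscr S^*$ is a disjoint union of the unit spheres of subspaces whose dimensions add up to at most $n$. The subspace containing $\mathbf x^*$ is the eigenspace of the largest eigenvalue of $E(\mathbf x^*)$.*

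*(ii) The error bound (1.2) holds with $p=2n$.*

*(iii) For all $n\ge2$ and $\mu>0$, there is such an instance with exactly $n$ pairs of global maximizers, and another for which (1.2) fails for every $p<2n$.*

*Proof* Put $K(t):=N(\mu t,t)$. By (2.2),

$$\mathbf x^\top K(t)\mathbf x=h(\mathbf x)+\mu(t-\phi_W(\mathbf x))^2. \tag{3.1}$$

Hence $K(t)\succeq0$ for all real $t$, and $\mathscr S^*$ is the disjoint union of the sets $\operatorname{Ker}K(t_j)\cap\mathscr M$ over the real roots $t_j$ of $\det K$. The analytic eigenvalues of $K(t)$ are nonnegative, so their zeros have order at least two. As $\det K$ has degree $2n$, the dimensions of the kernels add up to at most $n$. Together with (2.4), this proves (i).

Let $\mathbf x$ be near a maximizer in $\operatorname{Ker}K(t_j)$, and put $\tau:=\phi_W(\mathbf x)-t_j$. Taking $t=t_j+\tau$ in (3.1) gives

$$h(\mathbf x)\ge\lambda_{\min}(K(t_j+\tau))\gtrsim\det K(t_j+\tau)\gtrsim\tau^{2n}.$$

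Taking $t=t_j$ then gives $\rho(\mathbf x)^2\lesssim h(\mathbf x)+\mu\tau^2\lesssim h(\mathbf x)^{1/n}$. Compactness yields (ii).

For (iii), take a real matrix $Z$ that has a real eigenvalue and satisfies $W:=(Z+Z^\top)/2\succ0$. Put $B:=-\mu Z^\top Z$. Then

$$f(\mathbf x)=-\frac{\mu}{\phi_W(\mathbf x)}\min_{t\in\mathbb R}\|Z\mathbf x-t\mathbf x\|^2,$$

so $\mathscr S^*$ consists of the real unit eigenvectors of $Z$. The choice $Z=\operatorname{diag}\{1,\dots,n\}$ gives $n$ pairs.

Next let $Z$ be the upper triangular Jordan block with eigenvalue $1$. Its symmetric part is positive definite, and $\mathscr S^*=\{\pm\mathbf e_1\}$. For $\mathbf z=(1,\tau,\dots,\tau^{n-1})^\top$, we have $Z\mathbf z-(1+\tau)\mathbf z=-\tau^n\mathbf e_n$. Thus $\mathbf x=\mathbf z/\|\mathbf z\|$ satisfies $f^*-f(\mathbf x)\lesssim\tau^{2n}$ and $\rho(\mathbf x)\asymp|\tau|$ as $\tau\to0$. ∎

Theorem 3.6 of [24] asserts that only one eigenspace occurs in (i). Its proof shows that the unit vectors of this eigenspace are maximizers, but the reverse inclusion fails for the first instance in Example 1.1. The differentiability statement in [24, Theorem 4.2(ii)] relies on that inclusion, and it should therefore assume that the maximizer is unique up to sign.

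### 3.2 The number of global maximizers

**Theorem 3.2** *Let $B,D\in\mathbb S_n$ and $W\in\mathbb S_n^{++}$. If $\mathscr S^*$ is finite, then it consists of at most $n^2$ antipodal pairs.*

*Proof* By Lemma 2.1(iii), $\alpha(u_0)=\beta(u_0)=:v_0$ holds for only finitely many $u_0$. To the right of such a point, $\alpha$ and $\beta$ are distinct branches. Let $k\ge1$ be the vanishing order of their difference at $u_0$. We claim that $\mathscr C(u_0,v_0)$ contains at most $k$ lines.

This cone is the zero set of a quadratic form on $\operatorname{Ker}L(u_0,v_0)$, and it contains finitely many lines. So either it is one line, or the kernel is a plane on which the form is indefinite. Only the second case needs an argument.

In that case, take unit vectors $\mathbf z_1,\mathbf z_2$ on the two lines. Both satisfy $\phi_U=u_0$ and $\phi_V=v_0$. Hence, in this basis of the kernel, the forms $U-u_0I_n$ and $V-v_0I_n$ have zero diagonal. The lowest-order part of $P$ at $(u_0,v_0)$ is therefore a nonzero multiple of

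$$\big(c_1(v-v_0)-c_2(u-u_0)\big)^2,\qquad c_1=\mathbf z_1^\top(V-v_0I_n)\mathbf z_2\ne0,$$

for some $c_2$. The two branches thus have the same slope, so $k\ge2$. This proves the claim.

Let $P_0$ be the squarefree part of $P$. It is coprime to $\partial_vP_0$, and both have bidegree at most $(n,n)$. Along each of the two branches, $\partial_vP_0$ vanishes to order at least $k$. The point $(u_0,v_0)$ therefore contributes at least $2k$ to an intersection number that is at most $2n^2$. Summing over $u_0$ completes the proof. ∎

### 3.3 An error bound for every instance

We now allow $\mathscr S^*$ to be infinite. Fix $u_0$ with $\alpha(u_0)=\beta(u_0)=v_0$, and write $u=u_0+\tau$. We work with small $\tau\ge0$; the other side is treated in the same way.

Let $v(u)$ be either of the branches $\alpha,\beta$ on this side, and put $L_\tau:=L(u,v(u))\succeq0$. Suppose that exactly $r\ge1$ of the analytic eigenvalues of $L_\tau$ vanish identically. Denote the others by $\lambda_1,\dots,\lambda_{n-r}$, with vanishing orders $e_i\ge0$ at $\tau=0$.

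Let $Y_\tau\in\mathbb R^{n\times r}$ contain analytic orthonormal eigenvectors for the $r$ zero eigenvalues. By a second application of Rellich's theorem, we may assume

$$Y_\tau^\top(V-v(u)I_n)Y_\tau=\operatorname{diag}\{\nu_1(\tau),\dots,\nu_r(\tau)\}.$$

Let $\nu_1,\dots,\nu_q$ be the entries that do not vanish identically, with vanishing orders $\ell_j\ge0$. We call $\sum_ie_i+\sum_j\ell_j$ the *weight* of the branch.

**Lemma 3.1** *At least one of the branches $\alpha,\beta$ has weight at most $n^2$.*

*Proof* Consider $\det\big(L(u,v)+yI_n+z(V-vI_n)\big)$. Along the branch, its part of lowest degree in $(y,z)$ is

$$\prod_i\lambda_i\prod_{j\le r}(y+z\nu_j).$$

Let $R(u,v)$ be the coefficient of $y^{r-q}z^q$ in the determinant. This polynomial has bidegree at most $(n,n)$. Along the branch it equals $\prod_i\lambda_i\prod_{j\le q}\nu_j$, so its vanishing order is the weight. In particular, $R$ is coprime to the irreducible factor $F$ of $P$ that carries the branch.

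If $F^2$ divides $P$ for one of the two branches, then $F$ has bidegree at most $(n/2,n/2)$. Bézout's theorem bounds the weight of that branch by $n^2$.

Otherwise, $\partial_vP$ vanishes identically on neither branch. Both are then simple roots for small $\tau>0$, so they are distinct. Since $\frac12\partial_vP$ is the coefficient of $y^0z^1$ in the determinant above, both branches have $r=q=1$ and $R=\frac12\partial_vP$. Apply Bézout's theorem to $R$ and the product of the one or two irreducible factors carrying the branches. It shows that the two weights add up to at most $2n^2$. ∎

We also need an elementary version of the error bound for one quadratic equation (cf. [18]). Suppose $\Theta=\sum_j\nu_jy_j^2>0$. If some $\nu_k<0$, then increasing $|y_k|$ produces a zero $\mathbf y'$ of the form with

$$\|\mathbf y-\mathbf y'\|^2\le\Theta/|\nu_k|. \tag{3.2}$$

If no coefficient is negative, we instead set to zero the coordinates with $\nu_j>0$. So, for either sign of $\Theta\neq0$, there is a zero $\mathbf y'$ with

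$$\|\mathbf y-\mathbf y'\|^2\le|\Theta|\big/\min\{|\nu_j|:\nu_j\ne0\}. \tag{3.3}$$

When $\Theta=0$, we take $\mathbf y'=\mathbf y$.

**Theorem 3.3** *Let $B,D\in\mathbb S_n$ and $W\in\mathbb S_n^{++}$. Then (1.2) holds with $p=2n^2+6$.*

*Proof* By compactness, it suffices to consider $\mathbf x$ near a fixed $\mathbf x^*\in\mathscr S^*$. Put $u_0=\phi_U(\mathbf x^*)$ and $u=\phi_U(\mathbf x)=u_0+\tau$, and assume that $\tau\ge0$; the other side is analogous. Choose the branch supplied by Lemma 3.1. Let $e=\max e_i$ and $\ell=\max\ell_j$, an empty maximum being zero. Then $e+\ell\le n^2$.

We abbreviate $h=h(\mathbf x)$ and $\rho=\rho(\mathbf x)$. By (2.5),

$$h=\mathbf x^\top L_\tau\mathbf x+(\phi_V(\mathbf x)-v(u))^2, \tag{3.4}$$

and both terms are nonnegative.

We first compare $\mathbf x$ with $\mathscr C(u_0,v_0)$. By (2.5), $\mathbf x^\top L_0\mathbf x\le h+\tau^2$. Hence the projection $\mathbf z$ of $\mathbf x$ onto $\operatorname{Ker}L_0$ satisfies $\|\mathbf x-\mathbf z\|\lesssim\tau+h^{1/2}$. Using (3.4), we also get $|\mathbf z^\top(V-v_0I_n)\mathbf z|\lesssim\tau+h^{1/2}$. Diagonalize this fixed form on $\operatorname{Ker}L_0$. Then (3.3) and Lemma 2.1(ii) give

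$$\rho^2\lesssim\tau+h^{1/2}.$$

If $\tau\le h^{1/2}$, then $h\gtrsim\rho^4$ and we are done. We may therefore assume

$$\tau>0,\qquad\tau\gtrsim\rho^2. \tag{3.5}$$

Define $\eta\ge0$ by $h=\tau^e\eta^2$. If $\eta>1$, then $h\gtrsim\rho^{2e}$, so we may also assume $\eta\le1$. Put $\mathbf y=Y_\tau^\top\mathbf x$ and $\Theta=\sum_j\nu_j(\tau)y_j^2$. Since $\lambda_i\gtrsim\tau^e$ and $\tau\le1$, equation (3.4) implies

$$\|\mathbf x-Y_\tau\mathbf y\|\lesssim\eta,\qquad|\Theta|\lesssim\eta.$$

If $\mathbf y'$ is a zero of $\sum_j\nu_j(\tau)y_j^2$, then $Y_\tau\mathbf y'\in\mathscr C(u,v(u))$. Lemma 2.1(ii) then gives

$$\rho\lesssim\eta+\|\mathbf y-\mathbf y'\|. \tag{3.6}$$

Each $\nu_j$ has constant sign for small $\tau>0$. We treat $\Theta\ge0$; for $\Theta<0$, reverse all signs. There are two cases.

**Case I.** *Some negative $\nu_k$ has $\ell_k\le1$.* By (3.2) and (3.6), $\rho^2\lesssim\eta/\tau^{\ell_k}$. With (3.5), this yields

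$$h=\tau^e\eta^2\gtrsim\tau^{e+2\ell_k}\rho^4\gtrsim\rho^{2e+4\ell_k+4}.$$

The exponent is at most $2(e+\ell_k)+6\le2n^2+6$.

**Case II.** *Every negative $\nu_j$ is $O(\tau^2)$.* Then

$$\sum_{\nu_j(0)\ne0}y_j^2\lesssim\eta+\tau^2.$$

Setting these coordinates to zero gives a vector $\mathbf y''$ with $Y_0\mathbf y''\in\mathscr C(u_0,v_0)$. Since $Y_\tau-Y_0=O(\tau)$, we obtain $\rho\lesssim\tau+\eta^{1/2}$.

If $\tau\le\eta^{1/2}$, then $\eta\gtrsim\rho^2$, and (3.5) gives $h\gtrsim\rho^{2e+4}$. Otherwise $\tau\gtrsim\rho$. In that event (3.3) and (3.6) give $\rho^2\lesssim\eta/\tau^\ell$, and therefore

$$h\gtrsim\tau^{e+2\ell}\rho^4\gtrsim\rho^{e+2\ell+4}.$$

All the exponents obtained are at most $2n^2+6$. As $\rho$ is bounded, the theorem follows. ∎

## 4 Construction of the worst-case instances

In this section we prove that Theorems 3.2 and 3.3 are asymptotically within a factor of two of the truth.

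**Theorem 4.1** *Let $n\ge2$ and $m:=\lfloor n^2/2\rfloor$. Each of the following occurs for some $B,W,D\in\mathbb S_n^{++}$.*

*(I) $\mathscr S^*=\{\pm\mathbf x^*\}$, and (1.2) holds if and only if $p\ge2m$. Moreover, there is an analytic curve $\mathbf y_\tau\in\mathscr M$ with $\mathbf y_0=\mathbf x^*$ such that, as $\tau\to0$,*

$$\rho(\mathbf y_\tau)\asymp|\tau|,\qquad f^*-f(\mathbf y_\tau)\asymp\tau^{2m},\qquad\|g(\mathbf y_\tau)\|\lesssim|\tau|^{2m-1}, \tag{4.1}$$

*and $\phi_D(\mathbf y_\tau)=\phi_D(\mathbf x^*)+\tau+o(\tau)$.*

*(II) $\mathscr S^*$ consists of exactly $m$ antipodal pairs, and the Riemannian Hessian of $f$ is negative definite at each of them.*

*In both instances, the largest eigenvalue of $E(\mathbf x^*)$ is simple for every $\mathbf x^*\in\mathscr S^*$. The condition number of $W$ can be taken arbitrarily close to one.*

The idea is to prescribe $P=\det N$ so that the region $N\succeq0$ is a thin band between two curves. The curves have a single contact of order $m$ in (I), and they cross $m$ times in (II).

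### 4.1 A determinantal representation

The following lemma is an analogue, for the matrices (2.1), of the Helton–Vinnikov theorem [12]. Its proof uses Dixon's construction [7], with definiteness obtained from interlacing as in Plaumann and Vinzant [21]. The use of divisibility of the class group to obtain real symmetric matrices follows Hanselka [11]. Here the curve is singular, and we must keep the corank equal to one at its singular points.

**Lemma 4.1** *Let $P,Q\in\mathbb R[s,t]$ have bidegrees at most $(n,n)$ and $(n-1,n-1)$, and let the coefficients of $s^nt^n$ in $P$ and of $s^{n-1}t^{n-1}$ in $Q$ equal $1$. Let $p_1(t),q_1(t)$ be their leading coefficients with respect to $s$, and $p_2(s),q_2(s)$ those with respect to $t$. Assume that*

*(a) for $i=1,2$, $p_i$ has $n$ distinct real roots, strictly interlaced by the roots of $q_i$;*

*(b) $P$ and $Q$ have no common zero in $\mathbb R^2$.*

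*Then there are $A,W,D\in\mathbb S_n$ such that $N=stI_n-sW-tD+A$ satisfies $\det N=P$ and has rank at least $n-1$ everywhere.*

We use two standard facts about a reduced complex projective curve $X$; see [5, Chapter 9].

- The line bundles of degree zero on every irreducible component form a connected commutative algebraic group over $\mathbb C$, and hence a divisible group. Thus a line bundle of even degree on every component has a square root.
- The Riemann–Roch inequality $\dim H^0(X,\mathscr O(\Delta))\ge\deg\Delta+1-p_a(X)$ holds for every Cartier divisor $\Delta$, where $p_a$ is the arithmetic genus.

*Proof* Let $X\subset\mathbb P^1\times\mathbb P^1$ be the complex curve of bidegree $(n,n)$ defined by $P$. It has $p_a(X)=(n-1)^2$ and misses $(\infty,\infty)$. By (a), it meets the lines $s=\infty$ and $t=\infty$ transversally, in sets $F_1$ and $F_2$ of $n$ real smooth points each. Every component of $X$ meets one of these lines. Hence $X$ is reduced, and every component contains an arc of real smooth points.

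The section of $\mathscr O_X(n-1,n-1)$ given by $Q$ has no zero on the compact set $X(\mathbb R)$. After a small change in the constant term of $Q$, this remains true, and $Q$ is also nonzero at the finitely many singular points of $X$. Let $\Sigma$ consist of these singular points together with $F_1\cup F_2$.

*Step 1: a square root.* The zero divisor of $Q$ on $X$ is supported on nonreal smooth points, so it can be written as $\Gamma+\overline\Gamma$. Choose a divisor $\Gamma_0$ of real points outside $\Sigma$ such that $\Gamma+\Gamma_0$ has even degree on every component.

Every line bundle on $X$ is represented by a divisor supported outside the finite set $\Sigma$. Therefore

$$\Gamma+\Gamma_0-2\Xi=\operatorname{div}\psi,$$

where $\Xi$ is supported outside $\Sigma$, and the rational function $\psi$ is regular and invertible at the points of $\Sigma$. Put $\overline\psi(z):=\overline{\psi(\bar z)}$. Then $\psi\overline\psi$ is defined over $\mathbb R$ and is positive on $F_1\cup F_2$. The real rational section $\Omega:=Q/(\psi\overline\psi)$ has divisor $2\Delta$, where

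$$\Delta:=\Xi+\overline\Xi-\Gamma_0,\qquad\deg\Delta=n(n-1).$$

Let $\mathscr H$ be the real vector space of conjugation-invariant elements of $H^0(X,\mathscr O(\Delta))$, regarded as rational functions. By Riemann–Roch,

$$\dim\mathscr H\ge n(n-1)+1-(n-1)^2=n.$$

*Step 2: an inner product.* For $\sigma,\sigma'\in\mathscr H$, the product $\sigma\sigma'\Omega$ is a regular section of $\mathscr O_X(n-1,n-1)$. The sheaf $\mathscr O(-1,-1)$ on $\mathbb P^1\times\mathbb P^1$ has no cohomology. So this section is the restriction of a unique polynomial $G[\sigma,\sigma']$ of bidegree at most $(n-1,n-1)$, which is real by uniqueness. Let $\langle\sigma,\sigma'\rangle$ be its coefficient of $s^{n-1}t^{n-1}$.

Lagrange interpolation of its leading coefficients with respect to $s$ and to $t$ gives

$$\langle\sigma,\sigma'\rangle=\sum_{z\in F_1}c_z\,\sigma(z)\sigma'(z)=\sum_{z\in F_2}c_z\,\sigma(z)\sigma'(z). \tag{4.2}$$

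Here, if $z\in F_i$ has finite coordinate $\xi$, then

$$c_z=\frac{q_i(\xi)}{p_i'(\xi)\,|\psi(z)|^2},$$

which is positive by (a).

By (4.2), an element of $\mathscr H$ vanishes on $F_1$ if and only if it vanishes on $F_2$. Let $\mathscr K$ be the space of such elements. The function $s$ has simple poles on $F_1$ and is regular elsewhere on $X$. So for $\sigma\in\mathscr K$, the function $s\sigma$ lies in $\mathscr H$ and vanishes on $F_2$. Thus $s\mathscr K\subseteq\mathscr K$, and likewise $t\mathscr K\subseteq\mathscr K$.

As $\mathscr K$ is finite-dimensional, it is annihilated by a nonzero polynomial in $s$ and by a nonzero polynomial in $t$. Its elements therefore vanish outside a finite set, and so $\mathscr K=\{0\}$. We conclude that $\dim\mathscr H=n$, that (4.2) is an inner product, and that both evaluation maps $\mathscr H\to\mathbb R^{F_i}$ are bijective.

*Step 3: absence of base points.* Let $z\in X\cap\mathbb C^2$. Since $X\cap\mathbb C^2$ is affine, $\mathscr O(\Delta)$ has a section $\sigma_0$ over it that generates the fibre at $z$. This section may have poles on $F_1\cup F_2$. By the bijectivity just proved, we can remove them, one order at a time, by subtracting terms $s^k\sigma$ and $t^k\sigma$ with $\sigma\in\mathscr H\otimes\mathbb C$.

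Hence $\sigma_0\in\mathbb C[s,t]\cdot\mathscr H$. It follows that some $\sigma\in\mathscr H$ generates the fibre at $z$, and then $G[\sigma,\sigma](z)\ne0$.

*Step 4: the matrix.* Take an orthonormal basis $\sigma_1,\dots,\sigma_n$ of $\mathscr H$, and let $G:=(G[\sigma_i,\sigma_j])_{i,j}$. This matrix is real and symmetric, and its coefficient of $s^{n-1}t^{n-1}$ is $I_n$. On $X\cap\mathbb C^2$ it has rank at most one by construction, and rank exactly one by Step 3.

Since $P$ is squarefree, every minor of $G$ of order $k$ is divisible by $P^{k-1}$. This follows from the Smith form over the local ring of each irreducible factor of $P$. Comparing bidegrees and top coefficients gives $\det G=P^{n-1}$. The symmetric matrix

$$N:=\operatorname{adj}(G)/P^{n-2}$$

is polynomial, and its degree in each variable is at most $(n-1)^2-n(n-2)=1$. Its coefficient of $st$ is $I_n$, so it has the required form.

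Finally, $GN=PI_n$ gives $\det N=P$ and $\operatorname{adj}N=G$. As $G\ne0$ wherever $P=0$, the rank of $N$ is at least $n-1$ everywhere. ∎

### 4.2 Two curves with all their intersections on one circle

Curves whose singularities have order quadratic in the degree are well known; see, e.g., [10]. We need examples that also satisfy the reality conditions of Lemma 4.1. Put

$$a:=\lfloor n/2\rfloor,\qquad b:=n-a,\qquad\text{so that}\quad 2ab=m.$$

Call a function of two angles $(\theta,\chi)$ a *form of order $k$* if it is a real polynomial that is homogeneous of degree $k$ in each of $(\cos\theta,\sin\theta)$ and $(\cos\chi,\sin\chi)$. Put $\omega:=\theta-\chi$. Then $\sin(\omega-\xi)$ has order one for each constant $\xi$. The functions $\sin a\omega$, $\cos a(\theta+\chi)$ and $(\sin\theta\sin\chi)^a$ have order $a$. In the coordinates $(\theta,\omega)$, every form is $\pi$-periodic in $\theta$.

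Let $c(\omega):=1$ if $b=a$, and $c(\omega):=\sin(\frac{\pi}{2a}-\omega)$ if $b=a+1$. Then $c(\omega)\sin a\omega$ has $b$ simple zeros modulo $\pi$. Fix $\kappa>0$ so small that the same is true of

$$\Phi(\omega):=c(\omega)\sin a\omega+\kappa\sin^b\omega.$$

The only common zero of $\sin a\omega$ and $\Phi(\omega)$ modulo $\pi$ is $0$. Hence their product has exactly $n-2$ zeros $\omega_1<\dots<\omega_{n-2}$ in $(0,\pi)$, all simple. Choose

$$0<\zeta_1<\omega_1<\zeta_2<\dots<\omega_{n-2}<\zeta_{n-1}<\pi.$$

For $n=2$, this means any $\zeta_1\in(0,\pi)$. Define forms of orders $a$, $b$ and $n-1$ by

$$P_1:=\sin a\omega-\varepsilon\Psi,\qquad P_2:=c(\omega)P_1+\kappa\prod_{j=1}^b\sin(\omega-\eta_j),\qquad\widehat Q:=\prod_{j=1}^{n-1}\sin(\omega-\zeta_j). \tag{4.3}$$

We make one of two choices:

- **Choice I:** $\Psi=(\sin\theta\sin\chi)^a$, and $\eta_1=\dots=\eta_b=0$.
- **Choice II:** $\Psi=\cos a(\theta+\chi)$, and $\eta_1,\dots,\eta_b$ are distinct.

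Let $\varepsilon>0$ and the $|\eta_j|$ be small. By the implicit function theorem, the real zeros of $P_1$ and $P_2$, modulo $\pi$ in $\omega$, form respectively $a$ and $b$ analytic $\pi$-periodic graphs over the $\theta$-axis. These graphs are $C^1$-close to the constant zeros of $\sin a\omega$ and $\Phi$, and $\partial_\omega P_i\ne0$ along the graphs of $P_i$. In particular, they avoid the zeros of $\widehat Q$, and their slopes are less than one in absolute value.

Let $\omega=\gamma_i(\theta)$ be the graph of $P_i$ near $\omega=0$, and put

$$\gamma:=\tfrac12(\gamma_1+\gamma_2),\qquad\delta:=\tfrac12(\gamma_1-\gamma_2).$$

**Lemma 4.2** *Fix a sufficiently small $\varepsilon>0$. Under Choice I, $\delta$ has exactly one zero modulo $\pi$, and its order is $m$. Under Choice II, with the $|\eta_j|$ sufficiently small, $\delta$ has exactly $m$ zeros modulo $\pi$, all simple.*

*Proof* In a fixed strip around $\omega=0$, $P_i$ equals $\omega-\gamma_i(\theta)$ times a nonvanishing analytic function. Evaluating $P_1$ at $\omega=0$ shows that $\gamma_1$ has the same zeros, with multiplicities, as $\Psi|_{\omega=0}$. Evaluating $P_2$ at $\omega=\gamma_1(\theta)$ shows that $\delta$ has the same zeros, with multiplicities, as $\prod_j(\gamma_1-\eta_j)$.

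Under Choice I, $\Psi|_{\omega=0}=\sin^{2a}\theta$. Hence $\delta$ has a single zero, of order $2ab$.

Under Choice II, $\Psi|_{\omega=0}=\cos2a\theta$, so $\gamma_1$ has $2a$ simple zeros. The function $\gamma_1$ does not depend on the $\eta_j$. For small $|\eta_j|$, each $\gamma_1-\eta_j$ therefore has exactly $2a$ zeros, all simple. These $b$ sets of zeros are disjoint. ∎

Choose $\theta_0$ with $\delta(\theta_0)\ne0$, and let $\chi_0:=\theta_0-\gamma(\theta_0)$. The point $(\theta_0,\chi_0)$ lies strictly between the graphs $\gamma_1$ and $\gamma_2$. We send it to $(\infty,\infty)$ by setting

$$s=-\cot(\theta-\theta_0),\qquad t=-\cot(\chi-\chi_0).$$

Dividing a form of order $k$ by $\sin^k(\theta-\theta_0)\sin^k(\chi-\chi_0)$ gives a polynomial of bidegree at most $(k,k)$. Its coefficient of $s^kt^k$ is the value of the form at $(\theta_0,\chi_0)$. Let $P$ and $Q$ be the polynomials obtained from $P_1P_2$ and $\widehat Q$, scaled so that this coefficient is $1$.

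**Lemma 4.3** *The polynomials $P$ and $Q$ satisfy the hypotheses of Lemma 4.1.*

*Proof* Condition (b) holds because the graphs avoid the zeros of $\widehat Q$.

The roots in (a) correspond to the zeros of the forms on the circles $\theta=\theta_0$ and $\chi=\chi_0$. Parametrize either circle, with $(\theta_0,\chi_0)$ removed, by $\omega\in(\gamma(\theta_0),\gamma(\theta_0)+\pi)$. The finite coordinate is then strictly monotone in $\omega$.

By the slope bound, each of the $n$ graphs meets the circle once, transversally. We start between $\gamma_1$ and $\gamma_2$, so the upper of these two is met first and the translate of the lower is met last. In between we meet $\zeta_1$, the graph near $\omega_1$, then $\zeta_2$, and so on up to $\zeta_{n-1}$. This is the required interlacing. ∎

### 4.3 Proof of Theorem 4.1

Take $A,W,D$ and $N$ from Lemmas 4.1 and 4.3, and define $h$ by (2.1). We first show that $h\ge0$ on $\mathscr M$.

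The middle curve $\omega=\gamma(\theta)$, $\theta_0<\theta<\theta_0+\pi$, is the graph $t=T(s)$ of an increasing analytic bijection of $\mathbb R$. In a neighbourhood of this curve,

$$P=\Lambda\cdot\big(\delta(\theta)^2-(\omega-\gamma(\theta))^2\big), \tag{4.4}$$

where $\Lambda$ is analytic and nonvanishing. As $s\to\pm\infty$, we have $sT(s)>0$ and $N(s,T(s))/(sT(s))\to I_n$. Thus $N(s,T(s))\succ0$ for large $|s|$, and $\Lambda>0$ along the whole curve.

It follows that $\det N(s,T(s))>0$ except at the finitely many zeros of $\delta$. Let $s$ increase from $-\infty$. At a zero of $\delta$, exactly one eigenvalue vanishes, by the rank statement of Lemma 4.1. The other eigenvalues stay positive nearby. Since the determinant is positive just beyond the zero, the matrix is again positive definite there. Hence $N(s,T(s))\succeq0$ for all $s$, and (2.2) gives

$$h(\mathbf x)=\mathbf x^\top N(s,T(s))\mathbf x\ge0\qquad\text{for }s=\phi_D(\mathbf x). \tag{4.5}$$

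Now let $s_0$ correspond to a zero of $\delta$ of order $k$. Near $(s_0,T(s_0))$, the smallest eigenvalue $\lambda(s,t)$ of $N$ is simple and equals $P$ times a positive analytic function. Let $\mathbf y(s,t)$ be an analytic unit eigenvector for it. Differentiating the eigenvalue gives

$$\partial_s\lambda=t-\phi_W(\mathbf y),\qquad\partial_t\lambda=s-\phi_D(\mathbf y).$$

Put $s=s_0+\tau$ and $\mathbf y_\tau:=\mathbf y(s,T(s))$. By (4.4), along the middle curve we have $\lambda\asymp\tau^{2k}$ and $\|\nabla\lambda\|\lesssim|\tau|^{2k-1}$. Therefore

$$\phi_D(\mathbf y_\tau)=s+O(|\tau|^{2k-1}),\qquad\phi_W(\mathbf y_\tau)=T(s)+O(|\tau|^{2k-1}). \tag{4.6}$$

Substitution in (2.2) and (2.3) yields

$$h(\mathbf y_\tau)=\lambda-\partial_s\lambda\,\partial_t\lambda\lesssim\tau^{2k},\qquad\|\operatorname{grad}h(\mathbf y_\tau)\|\lesssim|\tau|^{2k-1}. \tag{4.7}$$

In particular, $h(\pm\mathbf y_0)=0$ and $\phi_D(\mathbf y_0)=s_0$. Conversely, (4.5) shows that every zero of $h$ arises in this way. So the antipodal pairs of zeros of $h$ correspond bijectively to the zeros of $\delta$ modulo $\pi$.

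For $\mathbf x\in\mathscr M$ near $\mathbf y_0$, take $\tau=\phi_D(\mathbf x)-s_0$ in (4.5). The other eigenvalues of $N$ are bounded away from $\lambda$, and $\mathbf y_\tau-\mathbf y_0=O(|\tau|)$. Hence

$$h(\mathbf x)\gtrsim\tau^{2k}+\|\mathbf x-\mathbf y_\tau\|^2\gtrsim\|\mathbf x-\mathbf y_0\|^{2k}. \tag{4.8}$$

It remains to pass from $h$ to an instance of (1.1). Replacing $(W,A)$ by $(W+\xi I_n,A+\xi D)$ leaves $h$ unchanged on $\mathscr M$ and only translates the variable $t$ in $N$. For large $\xi$, the new $W$ is positive definite, with condition number as close to one as we wish. With $B:=-A$, we then have

$$f=-h/\phi_W,\qquad f^*=0.$$

By (2.4) and the rank statement, the largest eigenvalue of $E(\mathbf x^*)$ is simple at every global maximizer.

Under Choice I, there is one pair of maximizers, with $k=m\ge2$. By (4.6), $\phi_D(\mathbf y_\tau)=s_0+\tau+o(\tau)$, and so $\rho(\mathbf y_\tau)\asymp|\tau|$. Now (4.7), (4.8) and compactness give (I).

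Under Choice II, there are $m$ pairs, each with $k=1$. By (4.8), the Hessian of $f$ is negative definite at each of them. This gives (II).

Finally, we make $B$ and $D$ positive definite by adding multiples of $W$ and $I_n$, respectively. This changes $f$ and $\phi_D$ by constants and $E(\mathbf x)$ by a multiple of $I_n$, so all the conclusions are preserved. ∎

## 5 Perturbation analysis

The trust-region algorithm of [24] stops when $\|g(\mathbf x)\|$ is small, and [24, Section 4] studies how the optimal value responds to errors in the data. We now give bounds for the maximizers themselves.

**Theorem 5.1** *Let $B,D\in\mathbb S_n$, $W\in\mathbb S_n^{++}$ and $p:=2n^2+6$. The following hold with constants depending on the instance.*

*(i) If $B,W,D$ undergo symmetric perturbations of sufficiently small norm at most $\varepsilon$, then every global maximizer $\tilde{\mathbf x}$ of the perturbed problem satisfies $\rho(\tilde{\mathbf x})\lesssim\varepsilon^{1/(p-1)}$.*

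*(ii) In a neighbourhood of $\mathscr S^*$ in $\mathscr M$, $\rho(\mathbf x)\lesssim\|g(\mathbf x)\|^{1/p}$.*

*(iii) Near an isolated point of $\mathscr S^*$, $\|g(\mathbf x)\|\gtrsim(f^*-f(\mathbf x))^{1-1/p}$.*

*Proof* For (i), we use the standard argument for growth conditions [4]. Let $\tilde f$ be the perturbed objective, and let $\mathbf x^*\in\mathscr S^*$ be nearest to $\tilde{\mathbf x}$. The function $\tilde f-f$ has Lipschitz constant $O(\varepsilon)$ on $\mathscr M$. By Theorem 3.3,

$$\rho(\tilde{\mathbf x})^p\lesssim f(\mathbf x^*)-f(\tilde{\mathbf x})\le(\tilde f-f)(\tilde{\mathbf x})-(\tilde f-f)(\mathbf x^*)\lesssim\varepsilon\rho(\tilde{\mathbf x}).$$

For (ii), Łojasiewicz's gradient inequality [16] gives $\|g\|\gtrsim(f^*-f)^\vartheta$ near each maximizer, for some $\vartheta<1$. Hence $\|g\|\gtrsim f^*-f\gtrsim\rho^p$ near the compact set $\mathscr S^*$.

For (iii), the Bochnak–Łojasiewicz inequality for analytic functions [3] gives $\|\mathbf x-\mathbf x^*\|\,\|g(\mathbf x)\|\gtrsim f^*-f(\mathbf x)$ near $\mathbf x^*$. If $\mathbf x^*$ is isolated, then nearby $\|\mathbf x-\mathbf x^*\|=\rho(\mathbf x)\lesssim(f^*-f(\mathbf x))^{1/p}$, and (iii) follows. ∎

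The order $n^2$ cannot be lowered in any of these statements. For (i), it is enough to change the relative weight of the two quotients.

**Theorem 5.2** *Let $n\ge2$ and $m=\lfloor n^2/2\rfloor$, and take the instance of Theorem 4.1(I).*

*(i) If $D$ is replaced by $(1+\varepsilon)D$ with $\varepsilon>0$ small, then every new global maximizer satisfies $\rho(\tilde{\mathbf x})\asymp\varepsilon^{1/(2m-1)}$.*

*(ii) An estimate $\rho\lesssim\|g\|^\vartheta$ near $\mathbf x^*$ requires $\vartheta\le1/(2m-1)$.*

*(iii) An estimate $\|g\|\gtrsim(f^*-f)^\vartheta$ near $\mathbf x^*$ requires $\vartheta\ge1-1/(2m)$.*

*Proof* Parts (ii) and (iii) follow by evaluating along the curve in (4.1). The upper bound in (i) follows as in Theorem 5.1(i), with $p=2m$.

For the lower bound, note that $\tilde f=f+\varepsilon\phi_D$. For small $\tau>0$,

$$\tilde f(\mathbf y_\tau)-\tilde f(\mathbf x^*)\ge\tfrac12\varepsilon\tau-C\tau^{2m},$$

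with $C>0$ independent of $\varepsilon$. Take $\tau=(\varepsilon/(4C))^{1/(2m-1)}$. Then

$$\tfrac14\varepsilon\tau\le\tilde f(\tilde{\mathbf x})-\tilde f(\mathbf x^*)\le\varepsilon\big(\phi_D(\tilde{\mathbf x})-\phi_D(\mathbf x^*)\big)\lesssim\varepsilon\rho(\tilde{\mathbf x}),$$

where the last step uses $\mathscr S^*=\{\pm\mathbf x^*\}$. ∎

## 6 Concluding remarks and future work

We have shown that the worst error bound exponent of (1.1) and its largest finite number of global maximizers both have order $n^2$. For $D=\mu W$ with $\mu>0$, the exponent is exactly $2n$ and the number of pairs is exactly $n$.

The loss is substantial even in small dimensions. For $n=10$, there is an instance in which a change of size $\varepsilon$ in the data moves the maximizer by a distance of order $\varepsilon^{1/99}$ as $\varepsilon\to0$. This happens although the maximizer is unique up to sign and the largest eigenvalue of $E(\mathbf x^*)$ is simple. These are worst-case statements, and we have not estimated the instance-dependent constants. When the Hessian is negative definite at every global maximizer, (1.2) still holds with $p=2$.

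For general $D$, a factor asymptotic to two remains between our lower and upper bounds, and we have not determined the leading constants. Our construction uses two curves that meet as often as Bézout's theorem allows, so a better lower bound needs a different kind of curve. Lemma 4.1 also applies to irreducible singular curves and would be available for that purpose.
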